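# ZO-AdaMM Revisited: A Short Convergence Proof by Averaging the Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order adaptive momentum method (ZO-AdaMM) runs AMSGrad on gradient estimates built from two function values. Chen et al. (2019) proved that, on smooth nonconvex problems in dimension $d$, its Mahalanobis stationarity measure after $T$ iterations is $O(\sqrt{d/T}+d^{1.5}/T)$. Their proof passes through a smoothed objective, concentration on the sphere, and a second run of the analysis conditioned on a good event. We give a one-page proof that needs none of these. Averaging the learning rates backward in time removes the momentum exactly, after which one descent inequality and a second-moment bound suffice. The proof gives the stronger, unconditional rate $O(\sqrt{d/T})$ and requires no relation between the two averaging parameters. A separate short argument gives a guarantee for a single run.

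## 1 Introduction

Zeroth-order (ZO) methods optimize a function that can be evaluated but not differentiated, by feeding finite differences to a first-order algorithm. ZO-AdaMM [1] does this with AMSGrad [2]. The main theorem of [1], its Theorem 1, states that in the unconstrained nonconvex case, with probability at least $1-1/(T\sqrt d)$,

$$
\mathbb E\,\|\hat V_R^{-1/4}\nabla f(x_R)\|^2=O\big(\sqrt{d/T}+d^{1.5}/T\big). \tag{1}
$$

Here $R$ is a uniformly random iteration and $\hat V_t$ is the diagonal second-moment matrix of the algorithm. In the proof in [1], the expectation is conditioned on an event of the stated probability.

That proof is long because momentum and adaptive learning rates together produce error terms that are bounded through the largest coordinate of any gradient estimate. Controlling this maximum takes a concentration inequality. Conditioning on its being small then biases the estimates, and the bias has to be bounded in turn. We show that the maximum need not appear at all.

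**Contributions.** We prove (1) from two elementary facts. First, each coordinate of the ZO estimate has a second moment bounded independently of $d$ (Lemma 1). Second, ZO-AdaMM is a shifted copy of a method without momentum, whose learning rates are averages of the current and future ones (Proposition 1). The resulting Theorem 1 has weaker hypotheses and a better rate than (1). Its complete proof is Appendices A and B, and it invokes no result from the literature. Section 5, which Theorem 1 does not need, shows that the rate (1) also holds with the stated probability when the expectation is over $R$ alone.

**Related work.** The analysis in [1] builds on the first-order analyses [3, 4]. These use the shifted iterate $x_t+\frac{\beta_1}{1-\beta_1}(x_t-x_{t-1})$ from the study of the heavy-ball method [5, 6], which leaves a remainder whenever the learning rate changes. The closest earlier simplification is due to Alacaoglu et al. [7], who avoid this iterate. Their nonconvex theorem concerns unbiased, uniformly bounded first-order gradients, and their ZO result is for convex problems, so the difficulty above remains. Nazari et al. [8] obtain $O(d^2/\sqrt T)$ for a related ZO method on weakly convex problems. Shu et al. [9] analyze a version without the maximum step, with $\beta_2$ tuned to the target accuracy. We know of no other proof of (1).

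Several of our steps have precedents. Charging a gradient immediately with the step size it will eventually receive is the idea of the virtual iterates of Mishchenko et al. [10] for asynchronous SGD. Défossez et al. [11] also regroup momentum by individual gradients. Absorbing the correlation between a learning rate and a gradient by Young's inequality follows [11, 12]. Dbouk et al. [13] compute the coordinatewise second moments of ZO estimates in the limit of vanishing smoothing. The supermartingale argument behind Section 5 is standard; see [14]. What we add is the exact identity (6) and its combination with coordinatewise moments.

## 2 Preliminaries: The ZO Oracle, One Coordinate at a Time

We minimize $f(x)=\mathbb E_\xi f(x;\xi)$ over $\mathbb R^d$. The assumptions are those of [1, Theorem 1], with their original labels.

**A1**: Each $f(\cdot;\xi)$ has an $L_g$-Lipschitz gradient, where $L_g>0$.

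**A3**: Each $f(\cdot;\xi)$ is $L_c$-Lipschitz.

By dominated convergence, $\nabla f=\mathbb E_\xi\nabla f(\cdot;\xi)$, and $f$ inherits both properties. The ZO estimate at $x$ is

$$
g=\frac d\mu\,\big[f(x+\mu u;\xi)-f(x;\xi)\big]\,u,\qquad \mu=\frac1{\sqrt{Td}}, \tag{2}
$$

where $u$ is uniform on the unit sphere and independent of $\xi$. Throughout, $\|\cdot\|$ is the Euclidean norm, and

$$
\rho:=\frac{L_g}{2\sqrt T},\qquad \sigma:=2L_c+L_g .
$$

The main proof needs only the following about the oracle; *see Appendix A for the proof.*

**Lemma 1.** *Under A1 and A3, for every $x$ and every coordinate $i$,*

$$
|\mathbb E g_i-\partial_i f(x)|\le\rho,\qquad \mathbb E g_i^2\le\sigma^2 .
$$

## 3 ZO-AdaMM from Averaged Gradients to Averaged Learning Rates

**The algorithm.** Products, powers, maxima and inequalities of vectors are coordinatewise. Fix $\beta=\beta_1\in[0,1)$, $\beta_2\in[0,1]$ and $\alpha=1/\sqrt{Td}$. Start from a point $x_1$, with $m_0=0$, $v_0\ge0$ and $\hat v_0^{1/2}\ge c\mathbf 1$ for some $c>0$. For $t=1,\dots,T$, let $g_t$ be the estimate (2) at $x_t$, computed from fresh samples, and set

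$$
\begin{aligned}
m_t&=\beta m_{t-1}+(1-\beta)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\hat v_t&=\max(\hat v_{t-1},v_t), & x_{t+1}&=x_t-\alpha h_tm_t,
\end{aligned} \tag{3}
$$

where $h_t:=\hat v_t^{-1/2}$. We write $\hat V_t=\operatorname{diag}(\hat v_t)$, $\nabla_t=\nabla f(x_t)$ and $D=f(x_1)-\inf f$, and assume $D<\infty$. The maximum in (3) ensures that

$$
c^{-1}\mathbf 1\ge h_0\ge h_1\ge\dots\ge h_T>0. \tag{4}
$$

**Why average the learning rates?** The estimate $g_t$ enters every step $s\ge t$ with weight $\alpha(1-\beta)\beta^{s-t}h_s$. Its total weight is therefore $\alpha b_t$, where $b_t$ is the moving average of the learning rates taken backward in time:

$$
b_{T+1}=0,\qquad b_t=\beta b_{t+1}+(1-\beta)h_t\quad(t=T,\dots,0). \tag{5}
$$

Applying each estimate once, with its total weight, gives a method without momentum. To state this, put $\kappa=\beta/(1-\beta)$ and

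$$
z_t=x_t-\alpha\kappa\,b_tm_{t-1},\qquad r_t=h_{t-1}-b_t .
$$

Thus $r_t$ is the gap between the learning rate known before $g_t$ is drawn and the one $g_t$ eventually receives. The next statement involves no probability; *see Appendix B.1 for the proof.*

**Proposition 1.** *On every run of (3), $z_1=x_1$ and, for $1\le t\le T$,*

$$
z_{t+1}=z_t-\alpha\,b_tg_t, \tag{6}
$$

$$
0\le b_t\le h_t,\qquad 0\le r_t\le h_{t-1},\qquad \sum_{s=1}^T\|r_s\|_1\le\frac d{(1-\beta)c}. \tag{7}
$$

*Under A1, with $Q_t:=\kappa\|b_tm_{t-1}\|\,\|b_tg_t\|+\frac12\|b_tg_t\|^2$,*

$$
\sum_{t=1}^T\langle\nabla_t,b_tg_t\rangle\le\frac D\alpha+\alpha L_g\sum_{t=1}^TQ_t. \tag{8}
$$

The vectors $b_t$, $r_t$ and $z_t$ depend on future samples. This is harmless, because we use them only through relations that hold on every run.

## 4 Convergence Analysis for Nonconvex Optimization

Inequality (8) has the form of the basic inequality for SGD. By (7), replacing $b_t$ with $h_{t-1}$ has a summable cost, and Lemma 1 then applies. This gives the main result; *see Appendix B.2 for the proof.*

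**Theorem 1.** *Suppose A1 and A3 hold, and let $R$ be uniform on $\{1,\dots,T\}$ and independent of the run. For all $d,T\ge1$, with $M=\sigma/c$,*

$$
\mathbb E\,\|\hat V_R^{-1/4}\nabla f(x_R)\|^2\le 2\Big(D+\frac{L_gM^2}{1-\beta}\Big)\sqrt{\frac dT}+\frac2c\Big(\frac{\sigma^2}{1-\beta}+\frac{L_g^2}4\Big)\frac dT. \tag{9}
$$

The left side never exceeds $L_c^2/c$. Using this when $d>T$, and (9) when $d\le T$, we obtain the rate $O(\sqrt{d/T})$ in all cases.

**Recovering the theorem of [1].** Its parameter settings are those of Section 3, with the further restrictions $\beta_1<\beta_2$ and $\max\{d,T\}\ge3$. Two differences of formulation remain.

- The hypothesis in [1] is $f_\mu(x_1)-\min f_\mu\le D_f$, where $f_\mu(x)$ is the average of $f$ over the ball of radius $\mu$ about $x$. By A3, $|f_\mu-f|\le L_c\mu$, so $D\le D_f+2L_c\mu\le D_f+2L_c$.
- Bound (9) has no exceptional event, so it gives (1) with probability one. It also gives (1) conditioned on any event $U$ with $\mathbb P(U)\ge1-1/(T\sqrt d)$, including the event used in [1]. Indeed, $\mathbb P(U)\ge1-1/\sqrt3>1/3$, so $\mathbb E[X\mid U]\le3\,\mathbb EX$ for every $X\ge0$.

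## 5 Extended Analysis: Constants and Single Runs

**A guarantee for one run.** One could read (1) more strongly, as a bound on the average over $R$ that holds for most runs. This also follows from Proposition 1; *see Appendix C for the proof.*

**Theorem 2.** *In the setting of Theorem 1, suppose $\beta^2<\beta_2<1$, and let $K^2=[(1-\beta_2)(1-\beta^2/\beta_2)]^{-1}$.*

*(a) Bound (9) also holds with $M=K$.*

*(b) Let $\delta\in(0,1)$ and $\ell=\log(4dT/\delta)$. With probability at least $1-\delta$, we have $\max_t\|g_t\|_\infty\le2\sigma\ell$ and*

$$
\frac1T\sum_{t=1}^T\|\hat V_t^{-1/4}\nabla_t\|^2\le2\Big(D+\frac{L_gK^2}{1-\beta}\Big)\sqrt{\frac dT}+\frac{20\sigma^2}{(1-\beta)c}\,\frac{d\ell}T. \tag{10}
$$

Part (a) makes the coefficient of $\sqrt{d/T}$ independent of $c$, as it is in [1, Proposition 2]. In part (b), the choice $\delta=1/(T\sqrt d)$ gives $\ell=O(\sqrt d+T^{1/4})$. Since $d/T^{3/4}$ is the geometric mean of $\sqrt{d/T}$ and $d^{1.5}/T$, bound (10) yields the rate (1) with no hidden logarithm.

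**Comparison in the Euclidean measure.** Suppose also that $v_0,\hat v_0\le C_0^2\mathbf 1$ for a constant $C_0$. On the event of part (b), $\hat v_t^{1/2}\le\max\{C_0,2\sigma\ell\}\mathbf 1$ for all $t$, so

$$
\frac1T\sum_{t=1}^T\|\nabla_t\|^2=O\big(\ell\sqrt{d/T}+\ell^2d/T\big).
$$

For $\delta=1/(T\sqrt d)$ the same holds in expectation, since the failure event contributes at most $\delta L_c^2$. Table 1 shows that, up to logarithms, this matches the known rate of ZO-SGD.

*Table 1: Rates under A1 and A3. The symbol $\tilde O$ hides logarithms.*

| Method | Mahalanobis measure | Euclidean measure |
|---|---|---|
| ZO-SGD [15] | n/a | $O(\sqrt{d/T}+d/T)$ |
| ZO-AdaMM [1] | $\tilde O(\sqrt{d/T}+d^{1.5}/T)$ | $\tilde O(d/\sqrt T+d^2/T)$ |
| ZO-AdaMM, this paper | $O(\sqrt{d/T})$ | $\tilde O(\sqrt{d/T}+d/T)$ |

## 6 Conclusion

Moving the exponential average from the gradient estimates to the learning rates reduces the unconstrained analysis of ZO-AdaMM to a descent inequality and a telescoping sum. Only two moments of each coordinate of the estimate are then needed, and the rate improves as a result. Identity (6) does not survive projection, and we make no claim about the constrained results of [1].

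# Appendix

We write $\mathbb E_t$ for expectation given the samples of iterations $1,\dots,t-1$. These samples determine $\nabla_t$ and $h_{t-1}$. All expectations exist, since $\|g_t\|\le dL_c$.

## A Moments of the Random Gradient Estimate

**Proof of Lemma 1.** Put $a=\nabla f(x;\xi)$ and $w=\sqrt d\,u$. These are independent, $\|a\|\le L_c$, and $\mathbb E ww^\top=I$. By A1, the difference in (2) is within $L_g\mu^2/2$ of $\mu\langle a,u\rangle$. Hence

$$
g=(\langle a,w\rangle+\varepsilon)\,w,\qquad|\varepsilon|\le\tfrac12L_g\mu\sqrt d=\rho. \tag{11}
$$

It follows that $|\mathbb Eg_i-\partial_if(x)|=|\mathbb E\,\varepsilon w_i|\le\rho$.

A standard Gaussian vector $Z$ has the law of $\tau w$, where $\tau\ge0$ is independent of $w$ and $\mathbb E\tau^2=1$. Since $\mathbb E\tau^4\ge1$, we get $\mathbb Ew_1^4\le\mathbb EZ_1^4=3$. Cauchy–Schwarz and rotation invariance now give $\mathbb E\langle a,w\rangle^2w_i^2\le3L_c^2$. By the triangle inequality, $(\mathbb Eg_i^2)^{1/2}\le\sqrt3L_c+\rho\le\sigma$. $\square$

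## B Proofs for the Main Result

### B.1 Proof of Proposition 1

We have $z_1=x_1$ because $m_0=0$. By (5), $h_t+\kappa b_{t+1}=b_t/(1-\beta)$, and by (3), $m_t/(1-\beta)=\kappa m_{t-1}+g_t$. Therefore

$$
z_{t+1}=x_t-\alpha(h_t+\kappa b_{t+1})m_t=x_t-\alpha b_t(\kappa m_{t-1}+g_t)=z_t-\alpha b_tg_t,
$$

which is (6).

Backward induction using (4) gives $0\le b_t\le h_t$ for $0\le t\le T$, and hence $0\le r_t\le h_{t-1}$. By (5), $(1-\beta)r_t=b_{t-1}-b_t$. These differences sum to $b_0-b_T\le c^{-1}\mathbf 1$, which proves (7).

By A1, $\|\nabla f(z_t)-\nabla_t\|\le\alpha\kappa L_g\|b_tm_{t-1}\|$, and so

$$
\begin{aligned}
f(z_{t+1})-f(z_t)&\le-\alpha\langle\nabla f(z_t),b_tg_t\rangle+\tfrac12\alpha^2L_g\|b_tg_t\|^2\\
&\le-\alpha\langle\nabla_t,b_tg_t\rangle+\alpha^2L_gQ_t .
\end{aligned}
$$

Summing over $t$ and using $f(z_1)-f(z_{T+1})\le D$ gives (8). $\square$

### B.2 Proof of Theorem 1

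Let $S_t=\langle\nabla_t,h_{t-1}\nabla_t\rangle$. By (4), $S_t\ge\|\hat V_t^{-1/4}\nabla_t\|^2$. We take expectations on both sides of (8).

*Left side.* Fix $t$ and a coordinate. Write $y,h,g,b,r$ for that coordinate of $\nabla_t,h_{t-1},g_t,b_t,r_t$. Since $b=h-r$, $0\le r\le h$ and $yg\le y^2g^2/(4\sigma^2)+\sigma^2$,

$$
ybg\ \ge\ hyg-\frac{hy^2g^2}{4\sigma^2}-\sigma^2r .
$$

The past determines $h$ and $y$, so Lemma 1 gives

$$
\mathbb E_t[hyg]\ge h(y^2-\rho|y|)\ge\frac34hy^2-\frac{\rho^2}c,\qquad\mathbb E_t\Big[\frac{hy^2g^2}{4\sigma^2}\Big]\le\frac14hy^2. \tag{12}
$$

Take total expectations and sum over coordinates and over $t$. By (7) and $T\rho^2=L_g^2/4$,

$$
\mathbb E\sum_{t=1}^T\langle\nabla_t,b_tg_t\rangle\ge\frac12\sum_{t=1}^T\mathbb ES_t-\frac dc\Big(\frac{L_g^2}4+\frac{\sigma^2}{1-\beta}\Big). \tag{13}
$$

*Right side.* Lemma 1 gives $\mathbb E\|g_t\|^2\le d\sigma^2$. The same bound holds for $m_{t-1}$, which is a fixed convex combination of $0,g_1,\dots,g_{t-1}$. Since $0\le b_t\le c^{-1}\mathbf 1$, Cauchy–Schwarz yields

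$$
\mathbb EQ_t\le\Big(\kappa+\frac12\Big)\frac{d\sigma^2}{c^2}\le\frac{dM^2}{1-\beta}. \tag{14}
$$

Insert (13) and (14) into (8) and multiply by $2/T$. Since $1/(\alpha T)=\alpha d=\sqrt{d/T}$, this gives (9). $\square$

## C Proof for the Extended Analysis

**Proof of Theorem 2(a).** Coordinatewise, $g_t^2\le v_t/(1-\beta_2)\le K^2\hat v_t$. By Cauchy–Schwarz,

$$
m_t^2\le\Big(\sum_{k=0}^{t-1}(\beta^2/\beta_2)^k\Big)\Big(\sum_{k=0}^{t-1}\beta_2^kg_{t-k}^2\Big)\le K^2\hat v_t .
$$

Since $b_t\le h_t\le h_{t-1}$, every coordinate of $b_tg_t$ and of $b_tm_{t-1}$ has absolute value at most $K$. Hence, on every run,

$$
Q_t\le\frac{dK^2}{1-\beta}. \tag{15}
$$

Use this in place of (14). $\square$

**Proof of Theorem 2(b).** For an integer $k\ge1$, let $N_k=(\mathbb Ew_1^{2k})^{1/(2k)}\ge1$. The Gaussian comparison in Appendix A gives $N_k^{2k}\le(2k-1)!!\le2^kk!$. Let $p$ be a unit vector determined by the past. By (11), Cauchy–Schwarz and $L_c+\rho\le\sigma/2$,

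$$
\mathbb E_t|\langle p,g_t\rangle|^k\le(L_cN_k+\rho)^kN_k^k\le k!\,\sigma^k. \tag{16}
$$

In particular, $\mathbb E\exp(|g_{t,i}|/(2\sigma))\le2$. Markov's inequality and a union bound show that $G:=\max_t\|g_t\|_\infty\le2\sigma\ell$ with probability at least $1-\delta/2$.

Next put $q_t=h_{t-1}\nabla_t$ and $\lambda=c/(8\sigma^2)$. Then $\|q_t\|^2\le S_t/c$ and $\lambda\sigma\|q_t\|\le\lambda\sigma L_c/c\le1/2$. Expanding the exponential and using (16) and the first bound in (12),

$$
\begin{aligned}
\mathbb E_t\exp(-\lambda\langle q_t,g_t\rangle)&\le1-\lambda\langle q_t,\mathbb E_tg_t\rangle+2\lambda^2\sigma^2\|q_t\|^2\\
&\le\exp\big(-\lambda(S_t/2-d\rho^2/c)\big).
\end{aligned}
$$

By the tower property, $\exp\big(\lambda\sum_t(S_t/2-d\rho^2/c-\langle q_t,g_t\rangle)\big)$ has expectation at most $1$. So, with probability at least $1-\delta/2$,

$$
\frac12\sum_{t=1}^TS_t\le\sum_{t=1}^T\langle q_t,g_t\rangle+\frac{dL_g^2}{4c}+\frac{8\sigma^2}c\log\frac2\delta. \tag{17}
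$$

Finally, $h_{t-1}=b_t+r_t$, so (7), (8) and (15) give, on every run,

$$
\sum_{t=1}^T\langle q_t,g_t\rangle\le\Big(D+\frac{L_gK^2}{1-\beta}\Big)\sqrt{dT}+\frac{L_cGd}{(1-\beta)c}. \tag{18}
$$

Both events hold together with probability at least $1-\delta$. In that case $L_cG\le\sigma^2\ell$. Also $L_g^2/4\le\sigma^2\ell$ and $\log(2/\delta)\le d\ell$. Substituting (18) into (17) and multiplying by $2/T$ proves (10). $\square$
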